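# Optimal stability of QR decompositions in Hilbert $C^*$-modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-series analysis in reproducing kernel Hilbert $C^*$-modules (RKHMs) relies on a truncated Gram–Schmidt scheme, which keeps a part of each of $n$ samples and reproduces every sample up to an error $\epsilon$. In this paper, we determine how stable such a decomposition can be. The coefficients of the existing scheme can have norm $(2\epsilon)^{-n}$. We show that the optimal bound is $\sqrt n/\epsilon$, and that the largest error in the truncations that can be tolerated independently of the algebra has order $n^{-1/2}$. Both are attained over every finite von Neumann algebra and for compact inner products. Over every von Neumann algebra that is not finite, we construct samples for which the tolerance is at most $\sin(\pi/2n)$, so the rate $n^{-1/2}$ characterizes finiteness. We also show that polynomial bounds survive for bounded operators without compactness.

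## 1. Introduction

Many kernel methods begin by replacing the feature vectors of the samples with an orthonormal system. In a Hilbert space, rank-revealing QR decompositions do this stably (Hong and Pan, 1992; Gu and Eisenstat, 1996).

Hashimoto et al. (2021) developed data analysis in RKHMs, whose inner products take values in an operator algebra $\mathcal A$. Their estimator of Perron–Frobenius operators uses a Gram–Schmidt scheme that discards the spectrum of each residual below a threshold $\epsilon$. They assume compact inner products, bound each normalization step by $1/\epsilon$, and point out a trade-off between accuracy and stability. They do not bound the instability accumulated over $n$ steps.

In this paper, we find the best possible form of this trade-off. We measure stability in two ways. The *amplification* is the norm of the coefficients that express the orthonormal system in terms of the samples. The *tolerance* is the distance by which the truncating projections can move without spoiling the decomposition. Table 1 lists the worst-case values that we prove.

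**Table 1: Summary of the results**

| Setting | Amplification | Tolerance |
|---|---|---|
| The existing scheme, or any with two triangular factors | at least $(2\epsilon)^{-n}$ | |
| Best truncation, uniformly over finite $\mathcal A$ and compact inner products | $\sqrt n/\epsilon$, with sharp constant | between $1/(5\sqrt n)$ and $2\pi/\lfloor\sqrt n\rfloor$ |
| Best truncation, all bounded operators on an infinite dimensional space | at most $Cn^{5/2}/\epsilon$ | between $c/n^2$ and $\sin(\pi/2n)$ |

The two limits on the tolerance are topological. The first comes from a winding number of almost commuting matrices, and the second from the kernel of the backward shift. The positive results come from a maximum volume principle for the Fuglede–Kadison determinant. The tolerance $n^{-1/2}$ is also the tool that lets us remove compactness.

Section 2 recalls the existing scheme, and Section 3 defines the measures of stability. We prove the lower bounds in Section 4 and construct stable decompositions in Section 5. Section 6 discusses earlier work, and Section 7 states what remains open. Two longer proofs are in the appendices.

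**Notations.** Throughout, $\mathcal A$ is a von Neumann algebra and $\mathcal M$ is a Hilbert $\mathcal A$-module. We write $\mathcal B(\mathcal W)$ for the bounded operators on a Hilbert space $\mathcal W$. Inner products are linear in the second variable, and $|w|=\langle w,w\rangle^{1/2}$. Samples $w_1,\dots,w_n\in\mathcal M$ define the map $W=[w_1,\dots,w_n]:\mathcal A^n\to\mathcal M$ and the Gram matrix $\mathbf G=W^*W$. The standard basis of $\mathcal A^n$ is $\mathbf e_1,\dots,\mathbf e_n$. The inverse of an element of a corner $p\mathcal Ap$ is taken in that corner.

## 2. Background

We recall finiteness in Subsection 2.1 and the Gram–Schmidt scheme in Subsection 2.2.

### 2.1 Finite von Neumann algebras and compactness

A projection $p\in\mathcal A$ is *finite* if $v^*v=p$ and $vv^*\le p$ imply $vv^*=p$. The algebra is finite if its identity is. We use three standard facts (Takesaki, 1979, Chapter V).

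- The supremum of finitely many finite projections is finite.
- A finite algebra is a direct product of algebras with faithful normal finite traces.
- An algebra that is not finite contains a copy of $\mathcal B(\ell^2)$, possibly with a smaller identity.

**Definition 2.1 (Relatively compact vector).** A vector $w\in\mathcal M$ is *relatively compact* if the spectral projection $1_{(\delta,\infty)}(|w|)$ is finite for every $\delta>0$.

Every vector is relatively compact when $\mathcal A$ is finite, as for $L^\infty(\Omega)$, $\mathbb C^{m\times m}$, and II$_1$ factors. For $\mathcal A=\mathcal B(\mathcal W)$, the condition says that $\langle w,w\rangle$ is a compact operator.

### 2.2 Gram–Schmidt orthonormalization with truncation

An orthonormal system (ONS) consists of mutually orthogonal vectors $q$ for which $\langle q,q\rangle$ is a nonzero projection. The scheme of Hashimoto et al. (2021, Section 6.2.3) is

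$$\hat q_j=w_j-\sum_{i<j}q_i\langle q_i,w_j\rangle,\qquad p_j=1_{(\epsilon,\infty)}(|\hat q_j|),\qquad q_j=\hat q_j\,(p_j|\hat q_j|)^{-1}.\tag{1}$$

The nonzero columns of $Q=[q_1,\dots,q_n]$ form an ONS. There are upper triangular matrices $\mathbf R_{\rm inv}$ and $\mathbf R=[\mathbf r_1,\dots,\mathbf r_n]$ over $\mathcal A$ with

$$Q=W\mathbf R_{\rm inv},\qquad \max_j\|w_j-Q\mathbf r_j\|\le\epsilon.\tag{2}$$

**Remark 2.2.** The error is stated there as $\|W-Q\mathbf R\|\le\epsilon$, but the proof gives (2). For $n$ equal vectors of norm $\epsilon$, the scheme returns $Q=0$, and $\|W\|=\sqrt n\,\epsilon$. We therefore measure the error by columns.

## 3. Selections and their stability

The scheme (1) keeps the part $w_jp_j$ of each sample and orthonormalizes these parts. We allow any choice of the projections.

**Definition 3.1 (Selection).** A *selection* is a matrix $\mathbf p=\operatorname{diag}(p_1,\dots,p_n)$ of projections in $\mathcal A$. Let $\mathcal V_{\mathbf p}=\sum_jw_jp_j\mathcal A$. The *error* and the *amplification* of $\mathbf p$ are

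$$\operatorname{err}(\mathbf p)=\max_j\operatorname{dist}(w_j,\mathcal V_{\mathbf p}),\qquad \kappa(\mathbf p)=\inf\{\kappa\ge0\mid \mathbf p\le\kappa^2\,\mathbf{pGp}\}.$$

If $\kappa(\mathbf p)<\infty$, let $\mathbf R_{\rm inv}$ be the inverse of the Cholesky factor of $\mathbf{pGp}$, and put $Q=W\mathbf R_{\rm inv}$ and $\mathbf R=Q^*W$. Then $Q^*Q=\mathbf p$, $\|\mathbf R_{\rm inv}\|=\kappa(\mathbf p)$, and (2) holds with $\epsilon=\operatorname{err}(\mathbf p)$. The matrix $\mathbf R_{\rm inv}$ is still triangular, but $\mathbf R$ need not be. The projections in (1) give back the same $Q$ and $\mathbf R_{\rm inv}$ as before.

The Perron–Frobenius estimator is $Q^*W'\mathbf R_{\rm inv}$, where $W'$ lists the samples one time step later. It does not involve $\mathbf R$, and its Lipschitz constant as a function of $W'$ is exactly $\kappa(\mathbf p)$.

In computations, elements of $\mathcal A$ are stored approximately. We therefore also ask that every selection $\tilde{\mathbf p}$ with $\|\tilde{\mathbf p}-\mathbf p\|\le\theta$ have small error and bounded amplification, and we call $\theta$ the *tolerance*. This requirement is specific to noncommutative algebras, since commuting projections at distance less than $1$ are equal.

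**Definition 3.2 (Parseval frame and basis).** The samples form a *Parseval frame* if $WW^*$ is the identity of $\mathcal M$. A selection is a *basis* if $W:\mathbf p\mathcal A^n\to\mathcal M$ is bijective. The norm of the inverse is then $\kappa(\mathbf p)$.

**Lemma 3.3.** For a Parseval frame, a selection with $\kappa(\mathbf p)<\infty$ and $\operatorname{err}(\mathbf p)<n^{-1/2}$ is a basis.

**Proof.** The projection $E=I-QQ^*$ satisfies $\|E\|=\|EW\|\le\sqrt n\operatorname{err}(\mathbf p)<1$, so $E=0$. ∎

**Remark 3.4.** If arbitrary combinations of all samples are allowed, truncating the spectrum of $\mathbf G$ gives amplification $1/\epsilon$. That procedure discards no part of any sample. Our lower bounds concern decompositions that, like (1), are selections or have two triangular factors.

## 4. Lower bounds

We bound the amplification in Subsection 4.1 and the tolerance in Subsections 4.2 and 4.3.

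### 4.1 Amplification

Two familiar scalar examples remain obstructions when $\mathcal A$-valued coefficients are allowed.

**Proposition 4.1 (Triangular decompositions).** Let $0<\epsilon\le1/2$. For every $\mathcal A$, there are samples with $\|W\|\le2$ for which every decomposition (2) into an ONS, with both $\mathbf R$ and $\mathbf R_{\rm inv}$ upper triangular, satisfies $\|\mathbf R_{\rm inv}\|\ge(2\epsilon)^{-n}$.

**Proof.** In $\mathcal A^n$, put $w_j=2\epsilon\mathbf e_j+\mathbf e_{j-1}$ with $\mathbf e_0=0$. Suppose $q_1,\dots,q_{j-1}$ span the first $j-1$ coordinates. By triangularity and orthogonality, $q_j=\mathbf e_j\gamma$ for a partial isometry $\gamma$. The $j$-th coordinate of (2) gives $\|2\epsilon-\gamma r_{jj}\|\le\epsilon$. Thus $\gamma r_{jj}$ is invertible, and $\gamma\gamma^*=1$.

By induction, $QQ^*=I$, so $\mathbf R_{\rm inv}Q^*=W^{-1}$. The $(1,n)$-entry of $W^{-1}$ is $\pm(2\epsilon)^{-n}$. ∎

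Reordering the samples does not repair (1) in a large algebra. The scheme acts separately on direct summands. Hence, if $\mathcal A$ has $n!$ orthogonal nonzero projections, the direct sum of all reorderings of this example defeats every order.

**Proposition 4.2 (Arbitrary selections).** For every $\mathcal A$, $\epsilon>0$, and $a>1$, there are $n$ samples for which $\operatorname{err}(\mathbf p)\le\epsilon$ implies $\kappa(\mathbf p)\ge\sqrt n/(a\epsilon)$.

**Proof.** Put $\beta=(a\epsilon)^{-2}$, and choose $\delta>0$ with $\beta+\delta<\epsilon^{-2}$. Take $W=\mathbf G^{1/2}$, where $\mathbf G^{-1}=\delta I+\beta\mathbf 1\mathbf 1^T$. The vectors $v_j=W\mathbf G^{-1}\mathbf e_j$ satisfy $\langle v_j,w_i\rangle=\delta_{ij}$ and $\|v_j\|<1/\epsilon$. For $u\in\mathcal V_{\mathbf p}$,

$$(1-p_j)\langle v_j,w_j-u\rangle=1-p_j.$$

Thus $\operatorname{err}(\mathbf p)\le\epsilon$ forces $\|1-p_j\|<1$ for all $j$. Hence $\mathbf p=I$ and $\kappa(\mathbf p)^2=\delta+n\beta$. ∎

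### 4.2 Tolerance over matrix algebras

The next theorem limits the tolerance to order $n^{-1/2}$, however large an amplification is allowed, provided that it does not depend on the matrix size. We use the following bound for a unitary $u$, a projection $p$, and a scalar $\lambda$:

$$\|upu^*-p\|=\max\{\|pu(1-p)\|,\|(1-p)up\|\}\le\|u-\lambda\|.\tag{3}$$

**Theorem 4.3 (Tolerance for matrices).** Let $n\ge9$ and $\kappa_0>0$. For all sufficiently large $m$, there is a Parseval frame of $n$ vectors in $\mathcal M=\mathcal A=\mathbb C^{m\times m}$ with the following property. Within distance $2\pi/\lfloor\sqrt n\rfloor$ of every selection, there is a selection that is not a basis or has amplification greater than $\kappa_0$.

**Proof.** Put $L=\lfloor\sqrt n\rfloor$ and $\omega=e^{2\pi\mathrm i/L}$. Choose continuous functions $f_1,\dots,f_L\ge0$ on the unit circle with $\sum_jf_j^2=1$, where $f_j$ is supported within angle $2\pi/L$ of $\omega^j$. Choose continuous real functions $\ell_j$ with $|\ell_j|\le2\pi/L$ and $\zeta=\omega^je^{\mathrm i\ell_j(\zeta)}$ on the support of $f_j$.

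Let $U,V$ be the clock and shift unitaries, with $UVU^*V^*=e^{2\pi\mathrm i/m}I$. The vectors $w_{jk}=f_j(U)f_k(V)$ satisfy $\sum_{j,k}w_{jk}w_{jk}^*=I$. We add $n-L^2$ zero vectors, on which any basis vanishes.

Suppose a selection $\mathbf p$ violates the conclusion. For $|s|,|t|\le1/2$, put

$$u_{jk}(s,t)=e^{\mathrm is\ell_j(U)}e^{\mathrm it\ell_k(V)}.$$

By (3), conjugation by these unitaries moves $\mathbf p$ by at most $2\pi/L$. Hence the row $[w_{jk}u_{jk}(s,t)]$ maps $\mathcal E=\bigoplus_{j,k}p_{jk}\mathbb C^m$ bijectively onto $\mathbb C^m$, with inverse of norm at most $\kappa_0$.

As $m\to\infty$, the commutators $[f(U),g(V)]$ tend to zero, uniformly for $f,g$ in compact sets of continuous functions. Therefore the row

$$\Gamma(s,t)=\big[f_j(U)e^{\mathrm is\ell_j(U)}f_k(V)e^{\mathrm it\ell_k(V)}\big]:\mathcal E\to\mathbb C^m$$

has an inverse of norm at most $2\kappa_0$ for large $m$. This estimate and the $o(1)$ below are uniform in $\mathbf p,s,t$.

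Let $\Omega_1$ and $\Omega_2$ multiply the $(j,k)$-summand of $\mathcal E$ by $\omega^{-j}$ and $\omega^{-k}$, respectively. The choice of $\ell_j$ gives

$$\Gamma(\tfrac12,t)=U\,\Gamma(-\tfrac12,t)\,\Omega_1,\qquad \Gamma(s,\tfrac12)=Z(s)V\,\Gamma(s,-\tfrac12)\,\Omega_2,\tag{4}$$

where $Z$ is continuous and $\|Z(s)-I\|=o(1)$. Computing $\Gamma(\frac12,\frac12)$ in two ways gives $Z(\frac12)VU=UZ(-\frac12)V$. Thus $Z(\frac12)=e^{2\pi\mathrm i/m}UZ(-\frac12)U^*$, and the principal logarithm satisfies

$$\operatorname{tr}\log Z(\tfrac12)-\operatorname{tr}\log Z(-\tfrac12)=2\pi\mathrm i.$$

Fix a linear basis of $\mathcal E$. The nonvanishing function $\det\Gamma$ has a continuous logarithm $\gamma$ on the square. By (4) and continuity, both

$$\gamma(\tfrac12,t)-\gamma(-\tfrac12,t)\qquad\text{and}\qquad\gamma(s,\tfrac12)-\gamma(s,-\tfrac12)-\operatorname{tr}\log Z(s)$$

are constant. The alternating sum of $\gamma$ over the four corners is therefore both $0$ and $2\pi\mathrm i$, a contradiction. ∎

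### 4.3 Tolerance without compactness

The preceding example divides a torus into $n$ pieces. In an algebra that is not finite, a circle suffices, and its $n$ pieces are much smaller.

**Theorem 4.4 (Tolerance for infinite algebras).** Suppose $\mathcal A$ is not finite and $n\ge2$. There is a Parseval frame of $n$ vectors with the following properties.

1. Within distance $\sin(\pi/2n)$ of every selection, there is a selection that is not a basis.
2. Every basis has amplification at least $1/\sin(\pi/2n)$.

**Proof.** Regard $\mathcal B(L^2(\mathbb T))$ as a subalgebra of $\mathcal A$. Let $P$ be the projection onto the Hardy space, and let $\zeta$ be multiplication by the coordinate. Put $\omega=e^{2\pi\mathrm i/n}$, and divide the circle into equal arcs $I_j$ centered at $\omega^j$. The vectors

$$w_j=P1_{I_j}\in\mathcal M:=P\mathcal A$$

form a Parseval frame, since $\sum_jw_jw_j^*=P$.

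Define $\ell_j$ by $\zeta=\omega^je^{\mathrm i\ell_j}$ and $|\ell_j|\le\pi/n$ on $I_j$, and by $\ell_j=0$ elsewhere. Put $\mathbf u_\pm=\operatorname{diag}(e^{\pm\mathrm i\ell_j/2})$ and $\lambda=\cos(\pi/2n)$. Then

$$\|\mathbf u_\pm-\lambda\|=\|\lambda\mathbf u_\pm-I\|\le\sin(\pi/2n).\tag{5}$$

Given $\mathbf p$, let $\Gamma_\pm$ be the restriction of $W\mathbf u_\pm$ to $\mathbf p\mathcal A^n$. The backward shift $B=P\bar\zeta P$ equals $P\bar\zeta$. Hence $w_je^{-\mathrm i\ell_j/2}=\omega^jBw_je^{\mathrm i\ell_j/2}$, that is,

$$\Gamma_-=B\,\Gamma_+\operatorname{diag}(\omega^j).$$

Left multiplication by $B$ is not injective on $\mathcal M$, because it annihilates the projection onto the constant functions. Thus $\Gamma_+$ and $\Gamma_-$ are not both bijective.

It follows that one of the selections $\mathbf u_\pm\mathbf p\mathbf u_\pm^*$ is not a basis. With (3) and (5), this proves the first claim. If $\mathbf p$ were a basis with $\kappa(\mathbf p)\sin(\pi/2n)<1$, then (5) and a Neumann series would make both maps $\lambda\Gamma_\pm$ bijective. This proves the second claim. ∎

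The Gram entries $1_{I_i}P1_{I_j}$ in this example are the singular integral operators given by the Szegő kernel on pairs of arcs.

## 5. Attaining the lower bounds

We state a maximum volume principle in Subsection 5.1. We apply it to relatively compact samples in Subsection 5.2 and to arbitrary samples over $\mathcal B(\mathcal W)$ in Subsection 5.3.

### 5.1 Maximum volume principle

Let $\mathcal N$ be a von Neumann algebra with a faithful normal finite trace. Let $\{\chi_b\}_{b\in\mathcal I}$ be finitely many orthogonal projections with sum $1$, which we call *blocks*. Let $h$ be a block, or any sum of blocks if $\mathcal N$ is finite dimensional. Let $S\in h\mathcal N$ satisfy $Sh=\epsilon h$.

**Lemma 5.1 (Maximum volume).** For every $a>1$, there is a projection $p$, commuting with all blocks, such that $T=Sp$ is invertible from $p$ onto $h$ and $\Pi=T^{-1}S$ has the following property. In any irreducible representation of $\mathcal N$, let $u_1,\dots,u_r$ be unit vectors in the range of $p$ that lie in distinct blocks. Let each of $y_1,\dots,y_r$ lie in a single block. Then

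$$\big|\det[\langle u_k,\Pi y_l\rangle]_{k,l}\big|\le a\prod_l\|y_l\|.\tag{6}$$

The proof is in Appendix A. The next lemma shows that perturbations in different blocks add in squares, which is the source of the rate $n^{-1/2}$.

**Lemma 5.2 (Perturbed coefficients).** Take $a\le1.01$ in Lemma 5.1. In an irreducible representation, suppose the components $y_b=\chi_by$ of a vector $y$ satisfy

$$\|(1-p)y_b\|\le\theta_b\|py_b\|,\qquad\sum_b\theta_b^2\le\frac1{24}.$$

If $Sy=\sum_kSv_k$ and each $v_k$ lies in a single block, then

$$\max_b\|y_b\|\le1.81\sum_k\|v_k\|.$$

If $y=py$, the constant $1.81$ can be replaced by $a$.

**Proof.** Consider only the blocks with $y_b\ne0$. Write $y_b=\xi_b(u_b+z_b)$, where $\xi_b>0$, $u_b=pu_b$ is a unit vector, $pz_b=0$, and $\|z_b\|\le\theta_b$. Put

$$M(t)=[\langle u_b,\Pi(u_c+tz_c)\rangle]_{b,c},\qquad D(t)=\det M(t).$$

Since $\Pi p=p$, we have $D(0)=1$. By (6), $|D(t)|\le ae^{|t|^2/48}$. Cauchy's estimates on the circle $|t|=\sqrt{24}$ give

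$$|D(1)|\ge1-\frac{a\sqrt e}{\sqrt{24}-1}>0.572.$$

The identity $\Pi y=\sum_k\Pi v_k$ gives $M(1)\xi=\sum_k[\langle u_b,\Pi v_k\rangle]_b$. By Cramer's rule and (6),

$$\xi_b|D(1)|\le a\prod_{c\ne b}(1+\theta_c^2)^{1/2}\sum_k\|v_k\|.$$

Now use $\|y_b\|\le\xi_b(1+\theta_b^2)^{1/2}$ and $1.01\,e^{1/48}/0.572<1.81$. If $y=py$, we may take all $\theta_b=0$, and then $D(1)=1$. ∎

To apply these lemmas to samples, we work in $\mathcal A^{2n\times2n}$ with

$$S=\begin{bmatrix}\epsilon I&\mathbf G^{1/2}\\0&0\end{bmatrix}.\tag{7}$$

The block $h=\chi_0$ consists of the first $n$ coordinates, and $\chi_j$ is the coordinate $n+j$. A projection commuting with the blocks has the form $p=p_0\oplus\mathbf p$ for a selection $\mathbf p$.

We describe nearby selections as graphs. If $\|\tilde{\mathbf p}-\mathbf p\|\le\theta<1$, define the diagonal matrix $\mathbf z$ by $\mathbf p+\mathbf z=\tilde{\mathbf p}\mathbf p(\mathbf p\tilde{\mathbf p}\mathbf p)^{-1}$. Since $\mathbf p\tilde{\mathbf p}\mathbf p\ge(1-\theta^2)\mathbf p$, and likewise with the two projections exchanged, we have

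$$\mathbf z=(I-\mathbf p)\mathbf z\mathbf p,\qquad\|\mathbf z\|^2\le\frac{\theta^2}{1-\theta^2},\qquad(\mathbf p+\mathbf z)\mathcal A^n=\tilde{\mathbf p}\mathcal A^n.\tag{8}$$

For any diagonal $\mathbf z=(I-\mathbf p)\mathbf z\mathbf p$, put $z=0\oplus\mathbf z$ and $T_z=S(p+z)$.

**Lemma 5.3 (From blocks to selections).** Suppose $T_z$ is invertible from $p$ onto $h$, and $\Pi_z=T_z^{-1}S$ satisfies $\|\chi_i\Pi_z\chi_j\|\le K$ for $0\le i,j\le n$. Then there are $x_{ij}\in p_i\mathcal A$ with $\|x_{ij}\|\le K$ such that

$$(\mathbf p+\mathbf z)^*\mathbf G(\mathbf p+\mathbf z)\ge\frac{\epsilon^2}{K^2n}\mathbf p,\qquad\Big\|w_j-\sum_iw_i(p_i+z_i)x_{ij}\Big\|\le K\epsilon.\tag{9}$$

Under (8), these inequalities imply

$$\operatorname{err}(\tilde{\mathbf p})\le K\epsilon,\qquad\kappa(\tilde{\mathbf p})\le\frac{K\sqrt n}{\epsilon\sqrt{1-\theta^2}}.$$

**Proof.** For a vector $x=px$ in any representation, $x=\epsilon^{-1}\Pi_z\chi_0T_zx$. Hence $\|\chi_ix\|\le K\epsilon^{-1}\|T_zx\|$. Taking $\chi_0x=0$ and summing the squares over $i=1,\dots,n$ gives the first inequality.

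Column $n+j$ of $S=T_z\Pi_z$ gives the second inequality. Indeed, block $0$ contributes a term of norm at most $K\epsilon$, and $\|W\mathbf c\|=\|\mathbf G^{1/2}\mathbf c\|$ for $\mathbf c\in\mathcal A^n$. The last claim follows from $\|\mathbf p+\mathbf z\|^2\le1/(1-\theta^2)$. ∎

### 5.2 Finite algebras and compact inner products

A single selection attains the bound of Proposition 4.2 and the order of Theorem 4.3.

**Theorem 5.4 (Optimal selection).** Let $w_1,\dots,w_n$ be relatively compact. For every $\epsilon>0$ and $a>1$, there is a selection $\mathbf p$ with

$$\operatorname{err}(\mathbf p)\le\epsilon,\qquad\kappa(\mathbf p)\le a\sqrt n/\epsilon.$$

Moreover, every selection with $\|\tilde{\mathbf p}-\mathbf p\|\le1/(5\sqrt n)$ satisfies $\operatorname{err}(\tilde{\mathbf p})\le2\epsilon$ and $\kappa(\tilde{\mathbf p})\le2\sqrt n/\epsilon$.

**Proof.** We may assume $a\le1.01$ and prove the theorem with $a^4$ in place of $a$. For $\theta=1/(5\sqrt n)$, (8) gives $\|\mathbf z\|^2\le1/(24n)$. We consider all $\mathbf z$ with this bound.

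First suppose $\mathcal A$ has a faithful normal finite trace, and apply Lemma 5.1 to (7). Put $K=a$ if $\mathbf z=0$, and $K=1.81$ otherwise. For $x=px$ in an irreducible representation, Lemma 5.2 with $y=(p+z)x$ and $v=\epsilon^{-1}T_zx$ gives

$$\|\chi_ix\|\le K\epsilon^{-1}\|T_zx\|.$$

Irreducible representations determine norms and order, so $T_z$ is bounded below on $p$. Its range projection lies under $h$ and has the same trace as $h$, so it equals $h$. A second application of Lemma 5.2, with $y=(p+z)\Pi_zv$ and $v$ in block $j$, gives $\|\chi_i\Pi_z\chi_j\|\le K$.

These bounds pass to direct products. Hence (9) holds for every finite $\mathcal A$.

In general, the projection $e=\bigvee_j1_{(\delta,\infty)}(|w_j|)$ is finite, and $\|w_j-w_je\|\le\delta$. Apply the finite case to the vectors $w_je$ over $e\mathcal Ae$. Since

$$w_je(p_j+z_j)=w_je(p_j+ez_j),$$

the inequalities (9) hold for these vectors and all the perturbations $\mathbf z$ over $\mathcal A$ under consideration. If $\delta$ is small enough in terms of $n,\epsilon,a$, the triangle inequality gives (9) for the original vectors, with $aK$ in place of $K$.

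Finally, carry out this construction with $\epsilon/a^2$ in place of $\epsilon$. Lemma 5.3 gives the stated bounds, since $1.81\,a^3\sqrt{25/24}<2$. ∎

Compactness cannot be removed from Theorem 5.4 in any algebra in which it is a restriction.

**Corollary 5.5 (Characterization of finiteness).** Fix $n\ge62$. A von Neumann algebra $\mathcal A$ is finite if and only if every Parseval frame of $n$ vectors over $\mathcal A$ has a selection $\mathbf p$ such that all selections within distance $1/(5\sqrt n)$ of $\mathbf p$ are bases.

**Proof.** For finite $\mathcal A$, apply Theorem 5.4 with $2\epsilon<n^{-1/2}$, and then Lemma 3.3. Otherwise apply Theorem 4.4, noting that $\sin(\pi/2n)<1/(5\sqrt n)$ for $n\ge62$. ∎

### 5.3 Bounded operators without compactness

Although Theorem 5.4 fails without compactness, the loss over $\mathcal B(\mathcal W)$ is only polynomial.

**Theorem 5.6 (Selection without compactness).** There are absolute constants $c,C>0$ with the following property. For $\mathcal A=\mathcal B(\mathcal W)$, arbitrary samples $w_1,\dots,w_n$, and $\epsilon>0$, there is a selection $\mathbf p$ such that every selection with $\|\tilde{\mathbf p}-\mathbf p\|\le c/n^2$ satisfies

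$$\operatorname{err}(\tilde{\mathbf p})\le\epsilon,\qquad\kappa(\tilde{\mathbf p})\le Cn^{5/2}/\epsilon.$$

Every Parseval frame of $n$ vectors has a basis with amplification at most $Cn^2$.

The proof, in Appendix B, cuts $\mathcal W$ into a chain of finite dimensional cells. By Lemma 5.2, we can rescale by a relative amount of order $(nL)^{-1/2}$ in each of $L$ consecutive cells. The accumulated factor forces the coupling between cells at distance $L$ to decay like $\exp(-c\sqrt{L/n})$, which is summable.

## 6. Connection with existing methods

### 6.1 Connection with rank-revealing decompositions

Maximizing a volume is the idea behind Auerbach's lemma and rank-revealing decompositions (Hong and Pan, 1992; Gu and Eisenstat, 1996). Schork and Gondzio (2020) append a multiple of the identity, as we do in (7). For $\mathcal A=\mathbb C$, Theorem 5.4 reduces to this classical argument. Applying the scalar result to the $mn$ columns of samples over $\mathbb C^{m\times m}$ gives amplification $m\sqrt n/\epsilon$. Theorem 5.4 removes the factor $m$ and adds the tolerance.

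The scheme (1) for matrix algebras appears in Hashimoto et al. (2020). Recent volume methods for Hilbert-space-valued matrices (Budzinskiy, 2025) and for block columns (arXiv:2612.15880) select whole columns or blocks, whereas we select a subspace of each block.

If the error is measured by $\|W-Q\mathbf R\|$, Theorem 5.4 gives amplification $an/\epsilon$. For scalar Parseval frames, the optimal amplification of a basis is the problem of Goreinov et al. (1997); see Sengupta and Pautov (2026) and Nesterenko (2026). We do not address that problem. Theorem 4.4 shows that its analogue over any algebra that is not finite requires at least $2n/\pi$.

### 6.2 Connection with operator theory

Feshchenko (2012) showed that finitely many closed subspaces can be shrunk to linearly independent ones with the same sum. A related qualitative statement is the exchange property of $C^*$-algebras of real rank zero (Ara et al., 1998). We know of no earlier bounds for such decompositions that are polynomial in $n$ and independent of the dimension.

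Several ideas in our proofs come from elsewhere. Theorem 4.3 uses the unitaries of Voiculescu (1983) and the winding number of Exel and Loring (1989), arranged as in the Zak transform proof of the Balian–Low theorem. Lemma 5.2 uses the absence of zeros near the maximum of a polynomial, as in proofs of plank theorems (Ortega-Moreno, 2021; Glazyrin et al., 2023). Appendix A uses excision of pure states (Akemann et al., 1986). Appendix B uses the exponential weights of Combes and Thomas (1973).

## 7. Conclusions and future works

Under the compactness assumption of the existing scheme, and over all finite von Neumann algebras, the optimal amplification is $\sqrt n/\epsilon$ and the optimal tolerance that is uniform in the algebra has order $n^{-1/2}$. Without compactness, this tolerance is available exactly for finite algebras.

Three questions remain open. For $\mathcal B(\mathcal W)$ without compactness, we have not determined the order of the tolerance between $n^{-2}$ and $n^{-1}$. We have no analogue of Theorem 5.6 for general algebras of type II$_\infty$ or III. Finally, our proofs establish existence and do not bound the cost of computing a selection.

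## Appendix A. Proof of Lemma 5.1

Let $\tau$ be the trace. For a projection $p$ and $x\in\mathcal N$, put

$$\Lambda_p(x)=\inf_{s>0}\tfrac12\tau\big(p\log(px^*xp+s)\big)\in[-\infty,\infty).$$

This is the logarithm of the Fuglede–Kadison determinant of $|xp|$ in $p\mathcal Np$. For $k\in p\mathcal Np$, it satisfies $\Lambda_p(xk)=\Lambda_p(x)+\Lambda_p(k)$ and $\Lambda_p(e^k)=\operatorname{Re}\tau(k)$ (Fuglede and Kadison, 1952; Haagerup and Schultz, 2007).

**(Choice of $p$)** Let $\mathcal P$ be the set of projections that commute with all blocks and have trace $\tau(h)$. Let $d(p,q)$ be the trace of the support of $p-q$. This is a metric, and $\|p-q\|_2^2\le d(p,q)$. The formula

$$d(p,q)=\sup_{s>0}\tau\big((p-q)^2(s+(p-q)^2)^{-1}\big)$$

shows that $d$ is lower semicontinuous for $\|\cdot\|_2$. A $d$-Cauchy sequence therefore converges in $d$ to its $\|\cdot\|_2$-limit, so $(\mathcal P,d)$ is complete.

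The function $F(p)=\Lambda_p(S)$ is upper semicontinuous, bounded above, and finite at $h$. For such a function on a complete metric space and any $\eta>0$, Ekeland's principle (Ekeland, 1974) gives a point $p$ with $F(p)>-\infty$ and

$$F(q)\le F(p)+\eta\,d(p,q)\qquad(q\in\mathcal P).$$

We take $\eta=\log a/(2|\mathcal I|)$. Since $F(p)>-\infty$, the operator $T=Sp$ is injective on $p$. Its range projection has trace $\tau(h)$, and so equals $h$.

**(Exchange inequality)** Let $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r$ be partial isometries with a common initial projection $e\ne0$. Suppose the ranges of the $\alpha_k$ lie under $p$ and in distinct blocks, and the range of each $\beta_l$ lies in one block. Suppose also that $S\beta_l=Tx_l$ with $x_l\in p\mathcal Ne$. We claim that

$$\Lambda\big([\alpha_k^*x_l]_{k,l}\big)\le\tau(e)\log a,\tag{10}$$

where $\Lambda$ is computed in $(e\mathcal Ne)^{r\times r}$ with the trace $\operatorname{Tr}\otimes\tau$. We may assume that the left side is finite. Put

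$$f=\sum_l\alpha_l\alpha_l^*,\qquad y=p-f+\sum_l\beta_l\alpha_l^*,\qquad k=p-f+\sum_lx_l\alpha_l^*.$$

Then $Sy=Tk$. With respect to $p=(p-f)+f$, the operator $k$ is triangular with diagonal entries $p-f$ and $fkf$. A unipotent triangular factor has determinant one, so $\Lambda_p(k)$ is the left side of (10).

In particular, $y$ is injective on $p$. Its range projection $q=(p-f)\vee\bigvee_l\beta_l\beta_l^*$ therefore belongs to $\mathcal P$. Since $p$ and $q$ both dominate $p-f$, we have $d(p,q)\le2r\tau(e)$. The polar decomposition of $y$ gives

$$F(p)+\Lambda_p(k)=\Lambda_p(Sy)=F(q)+\Lambda_p(y).$$

Finally, $\tau(y^*y)=\tau(p)$ and $\log t\le t-1$ imply $\Lambda_p(y)\le0$. Thus $\Lambda_p(k)\le2\eta r\tau(e)$, which proves (10) because $r\le|\mathcal I|$.

**(Invertibility)** This is automatic in finite dimensions, so suppose $h$ is a block. For $\delta>0$, put $g=1_{[\delta,\infty)}(|T^*|)$. There is a unique $x\in p\mathcal Ng$ with $Tx=\epsilon g=Sg$.

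Suppose $\|\chi_bx\|>a'>a$ for some $b$, and put $e=1_{[a',\infty)}(|\chi_bx|)$. Take $\beta_1=e$, $x_1=xe$, and let $\alpha_1$ be the polar part of $\chi_bxe$. Then $\alpha_1^*x_1=|\chi_bx|e\ge a'e$, contradicting (10).

Hence $\|x\|\le a\sqrt{|\mathcal I|}$ for all $\delta$, and $T$ is invertible from $p$ onto $h$.

**(Passage to irreducible representations)** Let $\pi$ be irreducible, let $\Omega$ be a unit vector, and let $\varphi$ be its vector state. By Kadison's transitivity theorem, $\pi(\mathcal N)\Omega$ is the whole space, and $\ker\varphi=\mathcal L+\mathcal L^*$, where $\mathcal L=\{x\mid\varphi(x^*x)=0\}$ (Murphy, 1990, Chapter 5).

Given finitely many elements $x$, write $x-\varphi(x)=l_x+m_x^*$ with $l_x,m_x\in\mathcal L$. The positive element $\sum_x(l_x^*l_x+m_x^*m_x)$ lies in $\ker\varphi$, so its spectral projection $e$ for $[0,\delta^2]$ is nonzero. This projection satisfies

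$$\|exe-\varphi(x)e\|\le2\delta.\tag{11}$$

To prove (6), we may assume that $\|y_l\|=1$ and that $M=[\langle u_k,\pi(\Pi)y_l\rangle]$ is invertible. Write $u_k=\pi(c_k)\Omega$ and $y_l=\pi(d_l)\Omega$. After multiplying on the left by projections, we may assume that $c_k$ and $d_l$ have ranges in the corresponding blocks and that $pc_k=c_k$.

Apply (11) to the elements $c_k^*c_k$, $d_l^*d_l$, and $c_k^*\Pi d_l$. For small $\delta$, put

$$\alpha_k=c_ke(ec_k^*c_ke)^{-1/2},\qquad\beta_l=d_le(ed_l^*d_le)^{-1/2}.$$

Then $[\alpha_k^*\Pi\beta_l]=(M\otimes e)(1+R)$ with $\|R\|=O(\delta)$. Inequality (10), with $x_l=\Pi\beta_l$, gives

$$\tau(e)\big(\log|\det M|+r\log(1-\|R\|)\big)\le\tau(e)\log a.$$

Divide by $\tau(e)$ and let $\delta\to0$. ∎

## Appendix B. Proof of Theorem 5.6

Let $S$ be as in (7), and put $K_n=390(n+1)$. We first find $p=p_0\oplus\mathbf p$ such that $T=Sp$ is invertible from $p$ onto $h$ and $\Pi=T^{-1}S$ satisfies

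$$\|\chi_i\Pi\chi_j\|\le K_n\qquad(0\le i,j\le n).\tag{12}$$

The space $\mathcal W$ is a direct sum of separable subspaces that reduce all entries of $\mathbf G^{1/2}$. Since (12) passes to direct sums, we may assume that $\mathcal W$ is separable while proving it.

**(Cells)** Choose finite dimensional subspaces $0=\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ with dense union, such that each entry of $\mathbf G^{1/2}$ maps $\mathcal F_t$ into $\mathcal F_{t+1}$. The set of entries is closed under adjoints. Hence $S$ is tridiagonal with respect to the *levels* $(\mathcal F_t\ominus\mathcal F_{t-1})^{2n}$.

Group consecutive levels into *cells*, with $N_k+1$ levels in cell $k$, where

$$\sum_k\frac1{N_k}\le\frac{\epsilon}{16\sqrt{n+1}\,\|S\|}.\tag{13}$$

Let $S_J$ be the compression of $S$ to the first $J$ cells. Apply Lemma 5.1 to $S_J$ with $a=1.01$, taking as block $(k,j)$ the part of $\chi_j$ in cell $k$. Denote the resulting operators by $p^J$, $T_J$, and $\Pi_J$.

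**(Decay)** Let $v$ lie in block $(l',j)$, and put $x=\Pi_Jv$. Suppose that exactly $L$ cells lie strictly between cells $l'$ and $l$. We claim that

$$\|x_{(l,i)}\|\le4\exp\Big(-\sqrt{\tfrac{L}{24(n+1)}}\Big)\|v\|.\tag{14}$$

For $L=0$, this follows from Lemma 5.2. Otherwise put $s=(24(n+1)L)^{-1/2}$. Define a function $\rho$ of the level as follows. It is zero on cell $l'$ and on the side away from $l$. Moving toward $l$, it rises linearly by $s$ across each intermediate cell, with no jump between adjacent cells. It equals $sL$ on cell $l$ and beyond.

Put $y=e^\rho x$ and $\mu=\max_b\|y_b\|$. On an intermediate cell, $e^\rho$ is a scalar $\lambda>0$ times a positive operator with spectrum in $[1,e^s]$. For a block $b$ in that cell, $x_b=p^Jx_b$ gives

$$\|p^Jy_b\|\ge\lambda\|x_b\|,\qquad\|(1-p^J)y_b\|\le\lambda\frac{e^s-1}{2}\|x_b\|\le\lambda s\|x_b\|.$$

In all other blocks, $y_b=p^Jy_b$. Thus $y$ satisfies the hypothesis of Lemma 5.2, since $(n+1)Ls^2=1/24$.

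The operator $\Delta=e^\rho S_Je^{-\rho}-S_J$ preserves each cell, because $\rho$ has no jump between cells. It vanishes on cell $l'$. By tridiagonality, its norm on cell $k$ is at most

$$2\|S\|(e^{s/N_k}-1)\le4\|S\|/N_k.$$

From $S_Jx=S_Jv$ and $e^\rho v=v$, we obtain

$$S_Jy=S_Jv-\Delta y=S_Jv+\sum_kS_Jv_k,$$

where $v_k$ is the component of $-\epsilon^{-1}\Delta y$ in block $(k,0)$. The part of $y$ in one cell has norm at most $\sqrt{n+1}\,\mu$, so (13) gives $\sum_k\|v_k\|\le\mu/4$.

Lemma 5.2 now gives $\mu\le2(\|v\|+\mu/4)$, and hence $\mu\le4\|v\|$. Since $y=e^{sL}x$ on cell $l$, this proves (14).

**(Passage to the limit)** By (14) and the Schur test,

$$\|\chi_i\Pi_J\chi_j\|\le12+8\int_0^\infty\exp\Big(-\sqrt{\tfrac{t}{24(n+1)}}\Big)dt=12+384(n+1)\le K_n.$$

In particular, the inverses $T_J^{-1}=\epsilon^{-1}\Pi_J\chi_0$ are uniformly bounded.

Each $p^J$ preserves the cells, which are finite dimensional. Along a subsequence, $p^J$ therefore converges strongly to a projection $p=p_0\oplus\mathbf p$. Then $T_J\to T$ and $T_J^*\to T^*$ strongly. The uniform lower bounds for $T_J$ and $T_J^*$ pass to the limit, so $T$ is invertible from $p$ onto $h$. Any weak limit point $\Pi'$ of $\Pi_J$ satisfies $p\Pi'=\Pi'$ and $T\Pi'=S$. Hence $\Pi'=\Pi$, and (12) follows.

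**(Conclusion)** If $\theta=1/(3nK_n)$, then (8) gives $\|z\|\le1/(2nK_n)$. With respect to the norm $\max_i\|\chi_ix\|$, the operator $\Pi z$ then has norm at most $1/2$. Thus $T_z=T(p+\Pi z)$ is invertible, and Lemma 5.3 applies with $K=2K_n$. Replacing $\epsilon$ by $\epsilon/(2K_n)$ proves the first assertion.

For a Parseval frame, choose $\epsilon$ so small that $\mathbf p$ is a basis by Lemma 3.3. Then $W=W\mathbf X$ for some $\mathbf X=\mathbf{pX}$. Since $T$ is injective, $\mathbf X=[\chi_i\Pi\chi_j]_{i,j=1}^n$, so $\|\mathbf X\|\le nK_n$. The inverse of $W:\mathbf p\mathcal A^n\to\mathcal M$ is $\mathbf XW^*$, which gives $\kappa(\mathbf p)\le nK_n$. ∎
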